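# Locking On: The Exact Cost of Acquiring a Rotating Covariance

Claude

*Autonomous unpublished manuscript*

```
 limiting risk
   8 |───────────┐
     |           │
   3 |           └───────┐
   0 |                   └──────────
     +-----------+-------+----------> β
     0          1/5     1/3
```
**Figure 1. Lock is acquired in steps.** The optimal prediction error against normalized observation time, for a four-dimensional target from Section 4.

## Abstract

Momentum trackers such as K-GMRF follow a covariance matrix that rotates on its isospectral orbit. Their guarantees assume a start near the target. **We determine how many Wishart frames it takes to get there.** In the high-noise limit, the optimal error is an explicit staircase with up to $\lfloor d/2\rfloor$ steps, indexed by flats of a root system. We then show that: (i) the minimax lock time is $(16+o(1))\log(1/\Delta_{\rm wh})/(m\Delta_{\rm wh}^2)$ in every dimension, where $\Delta_{\rm wh}$ is the whitened spectral gap and $m$ the batch size; (ii) for random rotation planes in high dimension, lock is all-or-nothing exactly when an outlying eigenvalue carries at most half of the anisotropy; and (iii) with $b$ bits of state, the lock time is $\Delta_{\rm wh}^{-2}+\Delta_{\rm wh}^{-4}/b$ up to logarithms.

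## 1. Introduction

Li [1] models a changing covariance as a rigid body. Its eigenvalues are fixed, its eigenvectors rotate, and it is observed through Wishart noise. The resulting tracker, K-GMRF, stores an estimate and an angular velocity. Its error bound diverges as the whitened spectral gap closes, and [1] calls this a phase transition.

That analysis is local: the initial error is assumed small. A tracker started cold must first find the rotation planes and the speed in each plane. How long does this take? What does the transition look like, and can a tracker with a small state reach it?

The answers come from the arithmetic of the motion. A rotation with speeds $\omega_1,\dots,\omega_r$ makes the covariance oscillate at the frequencies $\pm\omega_i\pm\omega_j$. About $d^2/4$ spectral lines therefore share about $d/2$ unknown speeds. Lines that are too weak to be found alone can be found together, and finding two lines may reveal a third.

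**Contributions.**

- **Exact risk curve.** We compute the limiting prediction error for every spectrum and every position of the rotation planes (Theorem 1). One tracker attains it at all speeds without knowing the planes. Knowing them does not help.
- **Sharp role of the gap.** Worst-case lock occurs at $mT\Delta_{\rm wh}^2=(8+o(1))\log T$, independently of $d$ (Theorem 2).
- **A half-energy dichotomy.** We compute the large-$d$ limit of the staircase for a spike over a diffuse bulk (Theorem 3).
- **The price of a small state.** We determine the trade-off between memory and lock time up to logarithms (Theorem 4). Small-state trackers need essentially the square of the optimal time.

**Positioning.** We use the model of [1] and none of its theorems. The results are limits for all trackers. The algorithm serves to show that these limits are attained.

## 2. Related Work

**Covariance tracking.** The bounds in [1] have order $1/(m\Delta_{\rm wh}^2)$, with unspecified constants. They concern a tracker that is already locked.

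**Threshold effects.** Finding one tone among $T$ frequencies requires total signal-to-noise ratio of order $\log T$. This classical effect has been studied for single tones [2] and for harmonics of one fundamental [3]. Merhav [4] related such thresholds to the random energy model. Our case $r=1$ is the Wishart version of this phenomenon. Detection of several tones with unrelated frequencies is treated in [5, 6]. We know of no earlier exact risk curve for tones tied to several unknown fundamentals.

**Staircases in inference.** Our lower bound uses the conditional second moment method, as in work on all-or-nothing transitions [7]. The result closest in form is the staircase of Lee, Pernice, Rajaraman and Zadik [8] for planted subgraphs. Optimal chains also appear in the nonhierarchical random energy model [9]. Our chain is the principal partition of a weighted matroid [10], and Lemma 1 is a standard fact of that theory.

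**Bounded memory.** Sweeping a phase-locked loop through frequency is a classical acquisition method [11]. Theorem 4 shows that sweeping is nearly optimal. Dagan and Shamir [12] proved trade-offs of the same shape for i.i.d. data, and we borrow their use of blocks and truncation. Their pairwise criterion for $k$ hypotheses needs signal strength below about $k^{-3}$. Here the strength is about $k^{-1/2}$, and the frames are not identically distributed. We instead use a Lipschitz estimate and a sub-Gaussian conditioning bound, in the spirit of [13].

## 3. Acquisition on the Isospectral Orbit

### 3.1 Model and Harmonic Decomposition

Fix $d\ge2$, $m\ge1$ and $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$. Let $\mathcal O_\Lambda=\{Q\Lambda Q^\top:Q\in SO(d)\}$, and put
$$r=\lfloor d/2\rfloor,\qquad \bar\lambda=\operatorname{tr}\Lambda/d,\qquad s=\sigma^2+\bar\lambda,\qquad \Delta=\min_i(\lambda_i-\lambda_{i+1}).$$
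We let the noise level $\sigma$ tend to infinity. The whitened gap of [1] then satisfies
$$\Delta_{\rm wh}=\min_{i\ne j}\Big|\frac{\lambda_i}{\lambda_i+\sigma^2}-\frac{\lambda_j}{\lambda_j+\sigma^2}\Big|=(1+o(1))\frac{\Delta}{s}.$$
Matrix norms are Frobenius norms unless marked. For $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$, $|x|$ is the distance to $0$.

For $U\in SO(d)$ and $\omega\in\mathbb T^r$, let $R_U(\omega)$ rotate the plane of columns $2j-1,2j$ of $U$ by $\omega_j$, for each $j$. Every rotation has this form. We call $G=(U,M_0)\in SO(d)\times\mathcal O_\Lambda$ the *geometry*.

**Assumption 1 (Constant rotation).** The target is $M_t=R_U(t\omega)M_0R_U(t\omega)^\top$. The frames $C_t$ are independent, with $mC_t\sim\mathcal W_d(m,M_t+\sigma^2I)$.

A tracker knows $(\Lambda,\sigma,m,T)$ and maps $C_1,\dots,C_T$ to a symmetric matrix $\hat M$. Its risk is
$$\mathcal R_T(G,\omega)=\mathbb E\|\hat M-M_{T+1}\|^2 .$$

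The complex eigenvectors of $R_U(\omega)$ can be chosen independently of $\omega$. Their symmetric products form an orthogonal basis of the complex symmetric matrices. Expanding in this basis gives
$$X_t:=M_t-\bar\lambda I=\sum_{\alpha\in\Phi\cup\{0\}}e^{it\alpha\cdot\omega}A_\alpha .\tag{1}$$
Here $\Phi\subset\mathbb Z^r$ consists of the *roots* $\pm e_i\pm e_j$ ($i<j$) and $\pm2e_i$, together with $\pm e_i$ when $d$ is odd. The $A_\alpha$ are mutually orthogonal and continuous in $G$, and $A_{-\alpha}=\overline{A_\alpha}$.

**Definition 1 (Energy and gain).** Let $w_\alpha=\|A_\alpha\|^2$. For a subspace $V\subset\mathbb R^r$ and $\beta>0$, set
$$w(V)=\sum_{\alpha\in\Phi\cap V}w_\alpha,\qquad \bar w=w(\mathbb R^r),\qquad g_\beta(V)=\beta\,w(V)-\dim V.$$
A *flat* is a subspace spanned by roots.

**Lemma 1 (Principal chain).** The function $g_\beta$ has a smallest maximizer $V_\beta^-$ and a largest maximizer $V_\beta^+$. Both are flats. If $\beta<\beta'$, then $V_\beta^+\subset V_{\beta'}^-$. Hence $V_\beta^-=V_\beta^+=:V_\beta$ for all but at most $r$ values of $\beta$.

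*Proof.* See Appendix A. □

### 3.2 The Search-Filter-Predict Tracker

Write $Y_t=C_t-sI=X_t+Z_t$, so that $\mathbb EZ_t=0$.

> **Algorithm 1.**
>
> **Require:** A dense sequence of geometries $G^1,G^2,\dots$. Put $\ell=\log T$, $n=\lceil T\ell^{-1/4}\rceil$ and $\rho=\ell^{1/2}/T$. Let $J\to\infty$ so slowly that the list below eventually has $q\le\frac1{10}\log\ell$ entries.
>
> 1. **Search.** Start with the list $\{0\}$. For each $j\le J$ and each flat $V$, let $\hat\nu$ maximize
> $$\sum_{t\le T-n}\Big\langle\sum_{\alpha\in\Phi\cap V}e^{it\alpha\cdot\nu}A_\alpha(G^j),\,Y_t\Big\rangle$$
> over the grid of mesh $2\pi/\lceil T\ell\rceil$ in $\mathbb T^r$. Add $\alpha\cdot\hat\nu$ to the list for every $\alpha\in\Phi\cap V$.
> 2. **Filter.** From the list $\vartheta_1,\dots,\vartheta_q$, form
> $$P(z)=\prod_{j\le q}\frac{1-e^{i\vartheta_j}z}{1-(1-\rho)e^{i\vartheta_j}z}=1-\sum_{k\ge1}h_kz^k.$$
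> 3. **Predict.** Return $\hat M=\bar\lambda I+\operatorname{Re}\sum_{k=1}^nh_kY_{T+1-k}$.

Each factor of $P$ is a standard notch filter [14]. It subtracts an exponential moving average taken in a rotating frame. Wrong entries in the list cost asymptotically nothing, so the tracker never has to choose between the candidate geometries or flats.

### 3.3 The Staircase

**Theorem 1 (Exact acquisition risk).** Suppose that $\sigma\to\infty$ and $\dfrac{mT}{4s^2\log T}\to\beta\in(0,\infty)$. Fix a geometry $G$.

(i) For all sequences $G_T\to G$ and $\omega_T\in\mathbb T^r$, Algorithm 1 satisfies
$$\limsup\mathcal R_T(G_T,\omega_T)\le\bar w-w(V_\beta^-).$$

(ii) Let $\mu$ be a probability measure on $\mathbb T^r$ with bounded density. Every tracker, even one that knows $G$ and $\mu$, satisfies
$$\liminf\int\mathcal R_T(G,\omega)\,d\mu(\omega)\ge\bar w-w(V_\beta^+).$$

Thus, outside at most $r$ values of $\beta$, the optimal risk converges to
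$$\boxed{\ \sum_{\alpha\in\Phi\setminus V_\beta}w_\alpha,\qquad V_\beta=\arg\max_V\{\beta\,w(V)-\dim V\}.\ }$$

*Proof.* Each independent frequency costs $\log T$ nats to locate, and the harmonics in $V$ supply $\beta w(V)\log T$. Appendices B and C prove the two bounds. □

Since $\mu$ may live on any small fixed ball, a fixed speed limit does not change the curve.

### 3.4 The Minimax Lock Time

**Definition 2 (Lock time).** For $\Delta>0$, $T_{\rm lock}$ is the least $T$ for which some tracker has $\sup_{G,\omega}\mathcal R_T\le\Delta^2/4$.

**Theorem 2 (Sharp gap threshold).** In every dimension,
$$T_{\rm lock}=(16+o(1))\,\frac{\log(1/\Delta_{\rm wh})}{m\,\Delta_{\rm wh}^2}.$$
More precisely, the minimax risk tends to $0$ if $\beta>2/\Delta^2$. Its lower limit is at least $\Delta^2/2$ if $\beta<2/\Delta^2$.

*Proof.* A symmetric matrix fixed by a $k$-dimensional torus has $k$ disjoint pairs of equal eigenvalues. See Appendix D. □

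Projecting $\hat M$ onto $\mathcal O_\Lambda$ at most doubles its distance to the target. So the constant is the same for trackers confined to the orbit.

### 3.5 Random Planes in High Dimension

We now let $d\to\infty$ in the curve of Theorem 1. For $p,x\in[0,1]$ and $y>0$, put
$$E_p(x)=x^2\big[1-p+p(1-\log x)^2\big],\qquad\psi_p(y)=\max_{0\le x\le1}\{yE_p(x)-x\},$$
with $E_p(0)=0$.

**Theorem 3 (Half-energy dichotomy).** Let $U$ be Haar distributed. Suppose that $a_i=\lambda_i-\bar\lambda$ satisfy $\sum a_i^2=1$, $a_1^2\to p$ and $\max_{i\ge2}|a_i|\to0$. Then, in probability, $\bar w\to1$, and $w(V_{yr}^\pm)\to\psi_p'(y)$ wherever the derivative exists.

(i) If $p\le\frac12$, the locked fraction $\psi_p'$ jumps from $0$ to $1$ at $y=1$.

(ii) If $p>\frac12$, put $z=\sqrt{2-1/p}$. The locked fraction jumps from $0$ to $2p(1+z)e^{-2z}<1$ at $y=e^z/(2p(1+z))<1$.

For a pure spike ($p=1$), the jump is to $4/e^2$ at $y=e/4$.

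*Proof.* See Appendix E. □

### 3.6 Trackers with Bounded State

**Definition 3 ($b$-bit tracker).** The state is $\theta_t=\phi_t(\theta_{t-1},C_t)\in\{0,1\}^b$, and $\hat M$ is a function of $\theta_T$. The maps $\phi_t$ are arbitrary measurable maps. The lock time within this class is $T_{\rm lock}(b)$.

**Theorem 4 (Memory versus lock time).**

(i) Suppose that $T\to\infty$, $b\ge1$ and $b(T+s^2)\log^4s=o(s^4)$. For $G$ and $\mu$ as in Theorem 1, every $b$-bit tracker has $\liminf\int\mathcal R_T\,d\mu\ge\bar w$, even if it knows $G$. This is the risk of the constant guess $\bar\lambda I+A_0$.

(ii) If $\Delta>0$, $b\ge\log^2s$ and $s$ is large, then
$$c\Big(s^2\log s+\frac{s^4}{b\log^4s}\Big)\le T_{\rm lock}(b)\le C\Big(s^2\log^2s+\frac{s^4\log^5s}{b}\Big),$$
where $c,C>0$ depend only on $(m,\Lambda)$.

*Proof.* See Appendix F. □

K-GMRF stores $O(d^2)$ numbers. At polylogarithmic precision, it therefore needs at least $\Delta_{\rm wh}^{-4+o(1)}$ frames from a cold start, under any schedule of gains. The unrestricted optimum is $\Delta_{\rm wh}^{-2+o(1)}$.

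## 4. Examples

Table 1 evaluates Theorem 1. A *line energy* is $w_\alpha+w_{-\alpha}$.

| Target | Steps at $\beta=$ | Risk levels |
|---|---|---|
| $d=2$ | $2/\Delta^2$ | $\Delta^2/2,\ 0$ |
| $d=4$, line energies $(1,1,1,1)$ | $1/2$ | $4,\ 0$ |
| $d=4$, line energies $(5,1,1,1)$ | $1/5,\ 1/3$ | $8,\ 3,\ 0$ |
| Planes spanned by eigenvector pairs with gaps $\delta_j$ | $2/\delta_j^2$ | drops of $\delta_j^2/2$ |

**Table 1.** Exact staircases.

**(1) Weak lines cooperate.** In the second row, any one line on its own would need $\beta>1$. Together they lock at $\beta=1/2$.

**(2) All $r$ steps can occur.** In the last row the planes do not interact, and distinct gaps give distinct steps.

## 5. Conclusion

A rotating covariance is acquired one flat at a time. The whitened gap fixes the last step in the worst case, and reaching that step on time requires a large state.

**Limitations.** The results are high-noise limits at fixed $d$, and Theorem 3 takes $d\to\infty$ afterwards. At a step, the risk is only bounded between the adjacent levels. Algorithm 1 searches about $T^r$ grid points. Theorem 4 does not cover exact real arithmetic.

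**Future work.** It remains to find the width of each step, and to decide whether the staircase can be attained in time nearly linear in $T$.

## Appendix A. Preliminaries

**Proof of Lemma 1.** We have $w(V+W)+w(V\cap W)\ge w(V)+w(W)$, and dimension satisfies this with equality. So the maximizers are closed under sums and intersections. A maximizer is a flat, since otherwise the span of its roots would do better.

Let $V=V_\beta^+$, $W=V_{\beta'}^-$ and $j=\dim V-\dim(V\cap W)$. Optimality of $V$ gives $\beta(w(V)-w(V\cap W))\ge j$. If $j>0$, then $\beta'(w(V+W)-w(W))>j$, contradicting the optimality of $W$. So $V\subset W$. The dimension increases at each exceptional $\beta$, so there are at most $r$ of them. □

**Lemma 2 (Wishart noise).** For deterministic, uniformly bounded, real symmetric $F_t$, and sums over any set of frames,
$$\log\mathbb E\exp\Big(\frac m{2s^2}\sum_t\langle F_t,Z_t\rangle\Big)=(1+O(1/s))\,\frac m{4s^2}\sum_t\|F_t\|^2,$$
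uniformly in $(G,\omega)$.

*Proof.* Let $S_t=sI+X_t$ and $K_t=S_t^{1/2}F_tS_t^{1/2}/s^2$. Each of the $m$ Gaussian samples in frame $t$ contributes
$$-\tfrac12\log\det(I-K_t)-\tfrac12\operatorname{tr}K_t=\tfrac14\|K_t\|^2(1+O(\|K_t\|)).$$
Finally, $\|K_t\|=(1+O(1/s))\|F_t\|/s$. □

Write $\langle F,F'\rangle_T=T^{-1}\sum_{t\le T}\langle F_t,F'_t\rangle$ and $L=mT/(4s^2)$. In the regime of Theorem 1, $L\sim\beta\ell$ and $\ell\sim2\log s$. Lemma 2 then gives
$$\mathbb E\,e^{2L\langle F,Z\rangle_T}=e^{L\|F\|_T^2+o(1)}.\tag{2}$$
Let $x,v>0$ be fixed, with $\|F\|_T^2\le v+o(1)$. Applying (2) to $\pm(x/v)F$ yields
$$\mathbb P(|\langle F,Z\rangle_T|\ge x)\le T^{-\beta x^2/v+o(1)}.\tag{3}$$
We also use $D_T(x)=T^{-1}\sum_{t\le T}e^{itx}$, which satisfies $|D_T(x)|\le\min\{1,\pi/(T|x|)\}$.

**Lemma 3 (Notch cascade).** Fix a list of $q$ frequencies, $\rho\in(0,1)$ and $n\le T$. Let $\delta_\alpha=\min_j|\alpha\cdot\omega-\vartheta_j|$. Then steps 2 and 3 of Algorithm 1 give
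$$\sqrt{\mathcal R_T}\le(1-\rho)^{-q/2}\Big(\sum_{\alpha\in\Phi\cup\{0\}}w_\alpha\min\{1,\delta_\alpha^2/\rho^2\}\Big)^{1/2}+C\,2^q\Big(\frac q{\rho n}+s\sqrt\rho\Big).$$

*Proof.* Extend (1) to all $t\in\mathbb Z$. The untruncated, noiseless error is
$$X_{T+1}-\sum_{k\ge1}h_kX_{T+1-k}=\sum_\alpha P(e^{-i\alpha\cdot\omega})\,e^{i(T+1)\alpha\cdot\omega}A_\alpha .$$
For $|z|=1$ we have $|1-(1-\rho)z|^2=\rho^2+(1-\rho)|1-z|^2$. So the $j$th factor of $P(e^{-i\alpha\cdot\omega})$ has modulus at most $\min\{(1-\rho)^{-1/2},|\alpha\cdot\omega-\vartheta_j|/\rho\}$. Orthogonality of the $A_\alpha$ gives the first term.

The $j$th factor of $P(z)$ equals $1-\sum_{k\ge1}\rho(1-\rho)^{k-1}e^{ik\vartheta_j}z^k$. Hence $h$ is a sum of fewer than $2^q$ sequences. Each is dominated by the mass function of a sum of between $1$ and $q$ independent geometric variables of mean $1/\rho$. Such a mass function is bounded by $\rho$, and its mass beyond $n$ is at most $q/(\rho n)$. Thus
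$$\|h\|_2\le2^q\sqrt\rho,\qquad\sum_{k>n}|h_k|\le2^qq/(\rho n).$$
The $Z_t$ are independent with $\mathbb E\|Z_t\|^2\le Cs^2$, which gives the second term. Taking the real part can only reduce the error. □

## Appendix B. Proof of Theorem 1(i) (Achievability)

Let $V=V_\beta^-$. Every proper subflat $W\subset V$ satisfies
$$v_W:=w(V)-w(W)>j_W/\beta,\qquad j_W:=\dim V-\dim W.\tag{4}$$
Let $G'$ be the point of $G^1,\dots,G^J$ nearest to $G$, so that $G'\to G$. We study the search for the pair $(G',V)$. In Steps 1–3 we write $T$ for $T-n$, which is harmless because $n=o(T)$.

Let $F^\nu_t=\sum_{\alpha\in\Phi\cap V}e^{it\alpha\cdot\nu}A_\alpha(G')$. The score of $\nu$ is $\langle F^\nu,Y\rangle_T$. Put
$$N(\nu)=\{\alpha\in\Phi\cap V:|\alpha\cdot(\nu-\omega)|\le\ell^{1/4}/T\},\qquad W(\nu)=\operatorname{span}N(\nu).$$

**Step 1: Signal.** By orthogonality and continuity, uniformly in $\nu$ and $\omega$,
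$$\langle F^\nu,X\rangle_T=\sum_{\alpha\in\Phi\cap V}w_\alpha D_T(\alpha\cdot(\omega-\nu))+o(1)\le\sum_{\alpha\in N(\nu)}w_\alpha+o(1).$$

**Step 2: Noise.** Fix a flat $W\subset V$ and consider the grid points with $W(\nu)=W$. Split $F^\nu=F^\nu_{\rm in}+F^\nu_{\rm out}$ according to whether $\alpha\in W$.

Choose a basis of $V$ made of roots, whose first $\dim W$ members lie in $N(\nu)$. There are boundedly many such choices. For each of these first members, $\alpha\cdot\nu$ has $O(\ell^{5/4})$ possible values. For each later member, it has $O(T\ell)$. Any root in the span of some basis members has a bounded positive multiple that is an integer combination of them. Its frequency is therefore determined by theirs up to boundedly many possibilities.

So $F^\nu_{\rm in}$ takes at most $T^{o(1)}$ values, and $F^\nu_{\rm out}$ takes at most $T^{j_W+o(1)}$. Fix $\eta>0$. By (3) and a union bound, with probability $1-o(1)$ every grid point satisfies
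$$|\langle F^\nu_{\rm in},Z\rangle_T|\le\eta,\qquad|\langle F^\nu_{\rm out},Z\rangle_T|\le\sqrt{j_Wv_W/\beta}+\eta .$$
When $W=V$, we have $F^\nu_{\rm out}=0$.

**Step 3: Comparison.** The grid point nearest to $\omega$ scores at least $w(V)-\eta-o(1)$. A point with $W(\nu)=W\ne V$ scores at most
$$w(V)-\big(v_W-\sqrt{j_Wv_W/\beta}\big)+2\eta+o(1),$$
and the bracket is positive by (4). A point with $W(\nu)=V$ for which $N(\nu)$ omits a root $\alpha\in V$ scores at most $w(V)-w_\alpha+\eta+o(1)$.

Take $\eta$ small. With probability $1-o(1)$, the set $N(\hat\nu)$ then contains every root of $V$ with positive energy.

**Step 4: Prediction.** The list is independent of the last $n$ frames, so Lemma 3 applies conditionally on it. We have $2^q\le\ell^{0.07}$, $\rho n\ge\ell^{1/4}$ and $s\sqrt\rho=O(\ell^{-1/4})$. Hence the second term vanishes, and $(1-\rho)^{-q/2}\to1$.

On the event of Step 3, $\delta_\alpha/\rho=O(\ell^{-1/4})$ for all roots of $V$ with positive energy, and $\delta_0=0$. The conditional risk is then at most $\bar w-w(V)+o(1)$. Off that event it is bounded. □

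## Appendix C. Proof of Theorem 1(ii) (Converse)

Let $V=V_\beta^+$, and assume $V\ne\mathbb R^r$. For flats $W\supset V$, now write $v_W=w(W)-w(V)$ and $j_W=\dim W-\dim V$. Since $V$ is the largest maximizer, there is $\eta>0$ with
$$\beta v_W+2\eta\le j_W\quad\text{for all flats }W\supsetneq V.\tag{5}$$

Let $H$ be the image of $V^\perp$ in $\mathbb T^r$. It is a subtorus, and an integer vector defines the trivial character of $H$ exactly when it lies in $V$. Fix $\omega^0$, and let $\omega=\omega^0+\zeta$ with $\zeta$ Haar distributed on $H$. Then $X_t=B_t+F^\zeta_t$, where $B_t$ collects the terms of (1) with $\alpha\in V$ and does not depend on $\zeta$.

Let $F^{\zeta,W}$ be the part of $F^\zeta$ with $\alpha\in W$. Let $P_\zeta$ be the law of the frames, and $Q$ their law when the covariances are $sI+B_t$. Put $\mathrm{LR}_\zeta=dP_\zeta/dQ$. The estimates in Steps 1–3 are uniform in $\omega^0$.

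**Step 1: Truncation.** Define $\mathcal L(F)=2L\langle F,Y-B\rangle_T-L\|F\|_T^2$. This is additive over orthogonal sequences. With $S_t=sI+X_t$ and $S_t'=sI+B_t$,
$$\log\mathrm{LR}_\zeta=m\sum_t\Big[\mathrm{KL}\big(\mathcal N(0,S_t)\,\|\,\mathcal N(0,S_t')\big)+\tfrac12\langle S_t'^{-1}-S_t^{-1},Z_t\rangle\Big].$$
The divergence is $\|F_t^\zeta\|^2/(4s^2)+O(s^{-3})$, and $S_t'^{-1}-S_t^{-1}=F_t^\zeta/s^2+O(s^{-3})$. So under $P_\zeta$, the difference $\log\mathrm{LR}_\zeta-\mathcal L(F^\zeta)$ has mean $O(\ell/s)$ and variance $O(\ell/s^2)$. Also $\mathcal L(F^{\zeta,W})=Lv_W+2L\langle F^{\zeta,W},Z\rangle_T$.

By Chebyshev's inequality and (3), the event
$$\mathcal E_\zeta=\Big\{\log\mathrm{LR}_\zeta\le\mathcal L(F^\zeta)+s^{-1/2},\ \ \mathcal L(F^{\zeta,W})\le(\beta v_W+\eta)\ell\ \text{ for all flats }W\supsetneq V\Big\}$$
has $P_\zeta(\mathcal E_\zeta)\to1$, uniformly in $\zeta$.

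**Step 2: Second moment.** For independent Haar points $\zeta,\zeta'$, let
$$\Gamma=\mathbb E_Q[\mathrm{LR}_\zeta1_{\mathcal E_\zeta}\mathrm{LR}_{\zeta'}1_{\mathcal E_{\zeta'}}]\le\mathbb E_{P_{\zeta'}}[\mathrm{LR}_\zeta1_{\mathcal E_\zeta}].$$
Let $W$ be spanned by $V$ and the roots with $|\alpha\cdot(\zeta-\zeta')|\le\ell^2/T$. Put $F=F^\zeta-F^{\zeta,W}$. The bound on $D_T$ gives $\langle F,F^{\zeta'}\rangle_T=O(\ell^{-2})$. So by (2),
$$\mathbb E_{P_{\zeta'}}e^{\mathcal L(F)}=\exp\big(2L\langle F,F^{\zeta'}\rangle_T+o(1)\big)=1+o(1).$$
Since $\mathcal L(F^\zeta)=\mathcal L(F^{\zeta,W})+\mathcal L(F)$, we get $\Gamma\le1+o(1)$ if $W=V$, and $\Gamma\le2T^{\beta v_W+\eta}$ otherwise.

Roots that are linearly independent modulo $V$ take independent uniform values at $\zeta-\zeta'$. A given $W\supsetneq V$ therefore occurs with probability $O((\ell^2/T)^{j_W})$. By (5), $\mathbb E(\Gamma-1)_+\to0$. Jensen's inequality gives $\mathbb E\Gamma\ge(\mathbb E_\zeta P_\zeta(\mathcal E_\zeta))^2\to1$. Hence $\mathbb E|\Gamma-1|\to0$.

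**Step 3: Decorrelation.** Let $\chi:H\to\mathbb C$ be bounded by a constant. By Cauchy–Schwarz,
$$\mathbb E_Q\big|\mathbb E_\zeta\,\chi(\zeta)\mathrm{LR}_\zeta\big|\le\big(\mathbb E\,\chi(\zeta)\overline{\chi(\zeta')}\,\Gamma\big)^{1/2}+o(1)\le|\mathbb E\chi|+o(1).\tag{6}$$

**Step 4: Risk.** Projecting onto a ball containing $\mathcal O_\Lambda$, we may assume $\hat M$ is bounded. With $\hat F=\hat M-\bar\lambda I-B_{T+1}$,
$$\|\hat M-M_{T+1}\|^2\ge\bar w-w(V)-2\langle\hat F,F^\zeta_{T+1}\rangle .$$
Let $f$ be the density of $\mu$ with respect to Haar measure. Integrating against $\mu$ amounts to taking $\omega^0$ uniform and inserting the weight $f(\omega^0+\zeta)$. The mean of the cross term is thus bounded in modulus by
$$C\sum_{\alpha\in\Phi\setminus V}\mathbb E_{\omega^0}\mathbb E_Q\big|\mathbb E_\zeta\,\chi_\alpha(\zeta)\mathrm{LR}_\zeta\big|,\qquad\chi_\alpha(\zeta)=f(\omega^0+\zeta)\,e^{i(T+1)\alpha\cdot\zeta}.$$
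The Riemann–Lebesgue lemma on $H$ gives $\mathbb E_\zeta\chi_\alpha\to0$ for each $\omega^0$. By (6) and dominated convergence, the cross term vanishes. □

## Appendix D. Proof of Theorem 2 (Sharp Gap Threshold)

**Step 1: Energy outside a flat.** We claim that a flat $V$ of codimension $k$ satisfies
$$\bar w-w(V)\ge k\Delta^2/2.\tag{7}$$
Let $B=A_0+\sum_{\alpha\in\Phi\cap V}A_\alpha$, so that the left side is $\|X_0-B\|^2$. Some $x\in V^\perp$ has at least $k$ nonzero coordinates. The skew generator $\Omega$ of $t\mapsto R_U(tx)$ then has rank at least $2k$, and it commutes with $B$.

An eigenspace of $B$ of dimension $n_j$ is invariant under $\Omega$, which has rank at most $2\lfloor n_j/2\rfloor$ there. So $\sum_j\lfloor n_j/2\rfloor\ge k$, and the ordered spectrum of $B$ contains $k$ disjoint equal adjacent pairs.

By the Hoffman–Wielandt inequality, $\|X_0-B\|^2$ is at least the squared distance between the ordered spectra. Each pair contributes at least $\Delta^2/2$. This proves (7).

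**Step 2: Above the threshold.** If $\beta>2/\Delta^2$, then (7) gives $V_\beta^-=\mathbb R^r$ for every geometry. Every sequence of geometries has a convergent subsequence. So Theorem 1(i) gives $\sup_{G,\omega}\mathcal R_T\to0$.

**Step 3: Below the threshold.** Let $U$ diagonalize $M_0$, with the two closest eigenvalues in the first plane. Only the roots $\pm2e_i$ carry energy, and $\pm2e_1$ together carry $\Delta^2/2$. If $\beta<2/\Delta^2$, any $V$ containing $e_1$ has smaller gain than $V\cap e_1^\perp$. So $e_1\notin V_\beta^+$, and Theorem 1(ii) gives the lower bound $\Delta^2/2$.

**Step 4: Lock time.** The minimax risk is nonincreasing in $T$, since early frames can be discarded. The choice $T=\lceil8\beta s^2\log s/m\rceil$ realizes the limit $\beta$. Letting $\beta$ approach $2/\Delta^2$ from both sides gives $T_{\rm lock}\sim16s^2\log s/(m\Delta^2)$. □

## Appendix E. Proof of Theorem 3 (Half-Energy Dichotomy)

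Write $X=U^\top X_0U=a_1vv^\top+B$. Here $v$ is uniform on the sphere, $\|B\|_{\rm op}\to0$, $\|B\|^2\to1-p$ and $|\operatorname{tr}B|\le1$. For $S\subset\{1,\dots,r\}$, let $\Pi_S$ project onto the coordinate planes indexed by $S$, and let $\mathbb R^S=\operatorname{span}\{e_i:i\in S\}$.

**Step 1: Coordinate flats.** We show that, uniformly in $k$,
$$\max_{|S|=k}w(\mathbb R^S)=E_p(k/r)+o_P(1).\tag{8}$$
The difference between $w(\mathbb R^S)$ and $\|\Pi_SX\Pi_S\|^2$ comes from $A_0$ and the roots $\pm e_i$. It is at most $\sum_iX_{ii}^2+2\sum_iX_{id}^2$, which has mean $O(1/d)$. Next,
$$\|\Pi_SX\Pi_S\|^2=a_1^2\|\Pi_Sv\|^4+\|\Pi_SB\Pi_S\|^2+O(\|B\|_{\rm op}).$$

We have $\mathbb EB_{11}^2=((\operatorname{tr}B)^2+2\|B\|^2)/(d(d+2))$. By exchangeability, $\mathbb E\|\Pi_SB\Pi_S\|^2=(1-p)(k/r)^2+o(1)$. A $K$-Lipschitz function on $SO(d)$ deviates from its mean by $x$ with probability at most $2e^{-cdx^2/K^2}$ [15, §5.2]. The function $\|\Pi_SB\Pi_S\|$ is $2\|B\|_{\rm op}$-Lipschitz in $U$. A union bound over the $2^r$ sets shows that it concentrates uniformly in $S$.

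The masses of $v$ in the $r$ planes are i.i.d. standard exponentials, divided by a common factor $r(1+o_P(1))$. By the law of large numbers, the largest $xr$ of them have total mass tending to $\int_{-\log x}^\infty te^{-t}dt=x(1-\log x)$. The convergence is uniform in $x$ by monotonicity. This proves (8), and $k=r$ gives $\bar w\to1$.

**Step 2: General flats.** Given a flat $W$, join $i$ to $j$ when $W$ contains $e_i+e_j$ or $e_i-e_j$. Every root in $W$ is supported in one component of this graph.

Fix a small $\delta>0$, and let $S$ be the union of the components larger than $\delta r$. Spanning trees give $\dim W\ge|S|-1/\delta$. The other components can be packed into at most $1+1/\delta$ groups of size at most $2\delta r$. By (8), uniformly in $W$,
$$w(W)\le E_p(|S|/r)+(1+1/\delta)E_p(2\delta)+o_P(1).$$
Since $E_p(2\delta)/\delta\to0$ as $\delta\to0$, this and (8) give
$$\max_W\{y\,w(W)-\dim W/r\}\to\psi_p(y)$$
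in probability. The left side is convex in $y$ and has $w(V_{yr}^\pm)$ as subgradients. These therefore converge to $\psi_p'(y)$ wherever it exists.

**Step 3: The dichotomy.** With $x=e^{-z}$,
$$E_p(x)/x=e^{-z}(1+2pz+pz^2).$$
For $p\le\frac12$ this is at most $1$, so $\psi_p(y)=(y-1)_+$.

For $p>\frac12$ it has a unique maximum, at $z=\sqrt{2-1/p}$, with value $2p(1+z)e^{-z}>1$. So $\psi_p$ vanishes until $y$ reaches the reciprocal of this value. Its right derivative there is $E_p(e^{-z})=2p(1+z)e^{-2z}$. This is less than $E_p(1)=1$, because $E_p$ is strictly increasing. □

## Appendix F. Proof of Theorem 4 (Memory versus Lock Time)

Put $u=\log s$. Integrals $d\omega$ are with respect to Haar probability measure.

### F.1 Lower Bound

Let $Q$ be the law under which all samples have covariance $S'=sI+A_0$, and let $P_\omega$ be the true law. Cut the frames into blocks of length $n=\lfloor s^2/u^2\rfloor$, the last possibly shorter.

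Within a block, write the Gaussian samples as $S'^{1/2}\xi_{tj}$, so that $\xi$ is standard Gaussian under $Q$. The log-likelihood ratio of the block is
$$\Xi_\omega(\xi)=\text{const}+\tfrac12\sum_{t,j}\xi_{tj}^\top K_t(\omega)\xi_{tj},\qquad K_t(\omega)=\frac1s\sum_{\alpha\in\Phi}e^{it\alpha\cdot\omega}A_\alpha+O(s^{-2}).$$
For each root $\alpha$, the functions $\omega\mapsto e^{it\alpha\cdot\omega}$ are orthonormal as $t$ varies. So for $h\in L^2(\mathbb T^r)$, Bessel's inequality gives
$$\sum_{t\in\text{block}}\Big\|\int hK_t\,d\omega\Big\|^2\le C\Big(\frac1{s^2}+\frac n{s^4}\Big)\|h\|_2^2\le\frac{C\|h\|_2^2}{s^2}.\tag{9}$$

**Step 1: A bounded likelihood ratio.** Obtain $\bar\xi$ by projecting each $\xi_{tj}$ onto the ball of radius $u$. Let $\varphi:\mathbb R\to[\frac12,2]$ be smooth with bounded derivative, and equal to $e^x$ for $|x|\le\frac12$. Put
$$f_\omega=\varphi(\Xi_\omega(\bar\xi)),\qquad dP'_\omega=\frac{f_\omega}{\mathbb E_Qf_\omega}\,dQ.$$

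Under both $Q$ and $P_\omega$, the variable $\Xi_\omega$ has mean $O(n/s^2)=O(u^{-2})$. Up to a constant, it is a quadratic form in a standard Gaussian vector, with a matrix $K$ satisfying $\|K\|=O(1/u)$ and $\|K\|_{\rm op}=O(1/s)$. The Hanson–Wright inequality [15, §6.2] bounds the probability of a deviation $x$ by $2\exp(-c\min\{x^2/\|K\|^2,x/\|K\|_{\rm op}\})$.

Together with Gaussian tails for the $\xi_{tj}$, this shows that $f_\omega=e^{\Xi_\omega}$ outside an event of probability at most $e^{-cu^2}$ under both laws. Hence $\mathrm{TV}(P_\omega,P'_\omega)\le Ce^{-cu^2}$ on each block. There are at most $s^4=e^{4u}$ blocks. We may therefore replace $P_\omega$ by the product of the block laws $P'_\omega$, at total cost $o(1)$.

**Step 2: A Lipschitz estimate.** For real $g$ with $\|g\|_2\le1$, let $F(\xi)=\int g(\omega)f_\omega(\xi)\,d\omega$. Inside the product of balls,
$$\nabla_{\xi_{tj}}F=\Big(\int g\,\varphi'(\Xi_\omega)K_t\,d\omega\Big)\xi_{tj}.$$
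So (9) gives $|\nabla F|\le Cu/s$ there. The product of balls is convex and the projection is $1$-Lipschitz. Hence $F$ is $(Cu/s)$-Lipschitz everywhere.

Gaussian concentration gives $\mathbb E_Qe^{x(F-\mathbb E_QF)}\le e^{Cx^2u^2/s^2}$ for all real $x$. By Jensen's inequality, every event $\mathcal E$ of positive probability satisfies
$$\mathbb E_Q[F\mid\mathcal E]-\mathbb E_QF\le\frac{Cu}s\sqrt{\log(1/Q(\mathcal E))}.$$
Taking the supremum over $g$ yields
$$\int\big(\mathbb E_Q[f_\omega\mid\mathcal E]-\mathbb E_Qf_\omega\big)^2d\omega\le\frac{Cu^2}{s^2}\log\frac1{Q(\mathcal E)}.\tag{10}$$

**Step 3: Chain rule.** Fix the state entering a block, and let $\theta$ be the state leaving it. The ratio
$$\kappa_\omega(\theta)=P'_\omega(\theta)/Q(\theta)=\mathbb E_Q[f_\omega\mid\theta]/\mathbb E_Qf_\omega$$
lies in $[\frac14,4]$. So the two laws of $\theta$ satisfy
$$\mathrm{KL}(Q^\theta\|P_\omega'^{\,\theta})=\mathbb E_Q[\kappa_\omega-1-\log\kappa_\omega]\le C\,\mathbb E_Q(\kappa_\omega-1)^2 .$$
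The entropy of $\theta$ is at most $b$. By (10), the average of this divergence over $\omega$ is at most $Cu^2b/s^2$.

In the chain rule, the entering states are averaged under $Q$, which does not depend on $\omega$. Summing over blocks and applying data processing gives
$$\int\mathrm{KL}\big(Q^{\theta_T}\|P_\omega'^{\,\theta_T}\big)\,d\omega\le C\Big(1+\frac{Tu^2}{s^2}\Big)\frac{u^2b}{s^2}\to0.$$

**Step 4: Risk.** Let $\omega\sim\mu$. By Pinsker's inequality and the bounded density, the law of $(\omega,\theta_T)$ is within $o(1)$ in total variation of $\mu\otimes Q^{\theta_T}$. As before, we may assume $\hat M$ is bounded. The risk is then at least
$$\mathbb E_\mu\|X_{T+1}-\mathbb E_\mu X_{T+1}\|^2-o(1),$$
which tends to $\bar w$ by the Riemann–Lebesgue lemma. This proves (i).

For the lower bound in (ii), Theorem 2 gives $T_{\rm lock}(b)\ge cs^2u$. Suppose that $bT_{\rm lock}(b)u^4/s^4\to0$ along some sequence. Then (i) applies, and $\bar w\ge\Delta^2/2$ by (7). This contradicts the definition of $T_{\rm lock}(b)$.

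### F.2 Upper Bound

Put $n=\lceil s^2u^2\rceil$ and $\tau=1/\log\log u$. For each of the $n$ frequencies $\vartheta\in(2\pi/n)\mathbb Z$, compute
$$\hat Y(\vartheta)=n^{-1}\sum_te^{-it\vartheta}Y_t$$
over a block of $n$ consecutive frames. Keep $\vartheta$ if $\|\hat Y(\vartheta)\|\ge2\tau$.

**Step 1: The list.** By Lemma 2, all the noise parts have norm at most $\tau/2$, except with probability $Cne^{-cu^2\tau^2}=o(1)$. The signal part has squared norm $\sum_\alpha w_\alpha|D_n(\alpha\cdot\omega-\vartheta)|^2$.

We have $|D_n(x)|\ge2/\pi$ for $|x|\le\pi/n$. So whenever $\|A_\alpha\|\ge4\tau$, the grid point nearest to $\alpha\cdot\omega$ is kept. Conversely, every kept point is within $C/(\tau n)$ of some $\alpha\cdot\omega$. The list therefore has $q\le C/\tau$ entries, and $2^q=u^{o(1)}$.

**Step 2: Prediction.** Apply Lemma 3 to $n$ fresh final frames, with $\rho=1/(s^2u)$. Then $\rho n\ge u$ and $s\sqrt\rho=u^{-1/2}$. Moreover, $\delta_\alpha/\rho\le\pi/u$ whenever $\|A_\alpha\|\ge4\tau$. So the conditional risk is $o(1)$, uniformly in $(G,\omega)$. We cap the list at $C/\tau$ entries and project the output onto a fixed ball containing $\mathcal O_\Lambda$. The failure event then contributes $o(1)$.

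**Step 3: Resources.** Round all running sums to multiples of $s^{-10}$, and clip them at $s^{10}$. With probability $1-o(1)$, this changes each sum by $O(s^{-7})$, which affects none of the above. Each sum takes $O(u)$ bits, and the list takes $O(u/\tau)=o(b)$ bits. The coefficients $h_k$ are functions of the list, so prediction needs only one running sum.

We can thus test $\lfloor cb/u\rfloor$ frequencies on each block. The total number of frames is
$$O(n+n^2u/b)=O(s^2u^2+s^4u^5/b).\qquad\square$$
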